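\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Distributed Stochastic Nonconvex Optimization with Convergent Iterates: Optimal Rates via Successive Convex Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of agents that minimize the expectation of a smooth \emph{nonconvex} loss plus a convex regularizer over a convex subset of $\R^p$. Existing methods guarantee that limit points are stationary. Convergence of the iterates themselves has required extra structure, typically a \L{}ojasiewicz inequality. We give a method based on successive convex approximation (SCA) whose \emph{whole trajectory} converges almost surely to a single stationary solution, with no such assumption. Up to logarithms, the stationarity residual of its last iterate decays as $t^{-\min\{1/2,\,2/(p-1)\}}$. This exponent is optimal among convergent methods in every dimension, and for $p\ge5$ it remains optimal when gradients are exact. Hence no method can combine a dimension-independent polynomial rate with convergence on all smooth problems. If a \L{}ojasiewicz inequality does hold at the limit, the same method reaches a local minimizer at the optimal rate $t^{-1/2}$, again up to logarithms.
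\end{abstract}

\section{Introduction}

The agents of a network often have to fit one model to data that none of them sees in full. With $I$ agents, the task reads
\begin{equation}\label{P}
\min_{x\in\K}\ U(x)\triangleq F(x)+G(x),\qquad F(x)\triangleq\sum_{i=1}^I\mathbb E[f_i(x,\xi)],
\end{equation}
where $f_i$ is a smooth, possibly nonconvex loss, $\xi$ is random, $G$ is convex, and $\K\subseteq\R^p$ is closed and convex. We work in the setting of Di Lorenzo and Scardapane \cite{DS}: i) the links form a strongly connected digraph; ii) $f_i$ is private to agent $i$, while $G$ and $\K$ are public; and iii) messages travel one hop at a time.

The main theorem of \cite{DS}, stated there without proof, says that the agents running S-NEXT agree asymptotically, and that their average is bounded and has only stationary limit points, almost surely. It gives no rate, and it allows the model to keep changing forever. This can really happen to descent methods: a gradient trajectory of a $C^\infty$ function may wind endlessly around a circle of stationary points \cite{PdM,AMA}. We ask whether convergence to \emph{one} point can be guaranteed under the assumptions of \cite{DS}, and at what cost.

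\smallskip\noindent\textbf{Related works.}
S-NEXT combines the SCA schemes of \cite{NEXT,Yang}. Later work falls into two groups. The first bounds the work needed to make the expected residual of a randomly selected iterate at most $\eps$. This takes $O(\eps^{-4})$ samples in \cite{Xiao}, and $O(\eps^{-3})$ in \cite{MB,Idrees}, where each sample is used at two points. Nonsmooth losses are treated in \cite{ZXL,Wan}. These results do not give a limit for the iterates. The second group proves that a limit exists under a (Kurdyka--)\L{}ojasiewicz inequality; see \cite{AMA,AB} for descent methods, \cite{CCS} for deterministic gradient tracking over networks, and \cite{Tadic,QMM} for centralized stochastic methods. Under a global inequality with known exponent $\theta$, centralized variance reduction gives the rate $t^{-1/(2\theta)}$ for the objective values \cite{FEHK}.

In technique, our closest predecessors are the algorithms that trap a gradient flow in a shrinking box \cite{Vav,BM,HZ}. Using exact function values on a cube, Hollender and Zampetakis \cite{HZ} find one $\eps$-stationary point with $O(\eps^{-(p-1)/2})$ queries. Their guarantee concerns a fixed $\eps$, and does not relate the outputs for different $\eps$.

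\smallskip\noindent\textbf{Contributions.}
We propose Trapping NEXT (T-NEXT) and prove the following under the assumptions of \cite{DS}.
\begin{itemize}
\item The estimates, and all points at which gradients are evaluated, converge almost surely to one stationary solution. The last iterate has residual $t^{-\min\{1/2,\,2/(p-1)\}}$ up to logarithms (Theorem~\ref{main}).
\item If a \L{}ojasiewicz inequality holds at the limit, then the limit is a local minimizer and the exponent becomes $1/2$. The agents need not know whether it holds, nor any constant of the losses.
\item No convergent method has a better exponent (Theorem~\ref{lower}). Unlike the examples of \cite{PdM,AMA}, which concern particular dynamics, one random function defeats all faster methods.
\end{itemize}
To our knowledge, both the rate for a method that always converges and the lower bound are new even for a single agent. T-NEXT is a different algorithm from S-NEXT, and its interest is theoretical: it searches $(p-1)$-dimensional walls, its constants grow at least exponentially with $p$, and its guarantees are asymptotic. The lower bound shows that a cost exponential in $p$ cannot be avoided.

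\section{In-Network Optimization with Convergent Iterates}

\noindent\textbf{Assumption A.} For some constant $L$, unknown to the agents:
\begin{description}
\item[(A1)] $\K$ is nonempty, closed and convex;
\item[(A2)] each $f_i(\cdot,\xi)$ is $C^1$ on $\K$, and each $f_i(x,\cdot)$ is integrable;
\item[(A3)] on $\K$, each $\nabla f_i(\cdot,\xi)$ is $L$-Lipschitz and bounded by $L$;
\item[(A4)] $G$ is convex, and $L$-Lipschitz on $\K$;
\item[(A5)] $U$ is coercive on $\K$;
\item[(A6)] successive samples of $\xi$ are i.i.d.
\end{description}
\texttt{On the network:} Agent $i$ gives a weight $w_{ij}>0$ to itself and to each in-neighbor $j$, and zero weight to the others. As in \cite{DS}, it knows $I$.
\begin{description}
\item[(A7)] The graph is strongly connected and $W=(w_{ij})$ is doubly stochastic.
\end{description}
It follows that $\lambda\triangleq\|W-\mathbf 1\mathbf 1^T/I\|<1$. In one \emph{time slot}, each agent evaluates at most one sample gradient and sends at most one vector of $\R^p$ to its neighbors. As in \cite{MB,Idrees}, a sample may be used at two points. Computations involving only $G$, $\K$ and stored data are not counted.

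Let $H$ equal $G$ on $\K$ and $+\infty$ elsewhere. The \emph{residual} of $x\in\K$ is
\[
R(x)\triangleq\dist\big(0,\nabla F(x)+\partial H(x)\big).
\]
It is lower semicontinuous and vanishes exactly at the stationary solutions of \eqref{P}. In terms of directional derivatives,
\begin{equation}\label{slope}
U'(x;z-x)\ge-c\|z-x\|\ \ \text{for all }z\in\K\quad\Longrightarrow\quad R(x)\le c,
\end{equation}
because $x$ then minimizes the convex function $z\mapsto\nabla F(x)^Tz+H(z)+c\|z-x\|$.

\subsection{Construction of T-NEXT, step by step}

A convergent method has to commit to smaller and smaller regions, although finitely many samples may not reveal whether a region contains a stationary solution. We therefore design a local test for regions (Steps 1--4), and a rule for undoing commitments that acts only finitely often at each scale. Step 5 accelerates the method on benign problems.

The method runs in stages $k=1,2,\dots$. Throughout this section,
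\[
\eps\triangleq2^{-k},\qquad \nu\triangleq\max\{2,(p-1)/2\}.
\]
Unless stated otherwise, constants in $O(\cdot)$ and the meaning of ``large $k$'' depend only on $p,I,L,W$. We write $\tilde O(\cdot)$ to hide also a power of $k$ that depends only on $p$. All choices of nets and all ties are settled by fixed rules shared by the agents.

\medskip\noindent\texttt{Step 1 (In-network estimation):}
For $a,b\in\K$ let $\bar\nabla F(a,b)=\int_0^1\nabla F(a+s(b-a))\,ds$, so that $F(b)-F(a)=\bar\nabla F(a,b)^T(b-a)$. A \emph{call of precision $\delta$} estimates one of the vectors
\[
\bar\nabla F(a,b),\qquad \bar\nabla F(a,b)-\nabla F(a),\qquad \nabla F(b)-\nabla F(a).
\]
The first includes $\nabla F(a)$ as the case $b=a$. Put $d=1$ for the first vector and $d=\|b-a\|$ for the others. Agent $i$ gets an unbiased sample of its share by replacing $F$ with $f_i(\cdot,\xi)$ and, as in \cite{CMO}, drawing $s$ uniformly in $[0,1]$. By A3 this sample has norm at most $Ld$.

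Each agent averages $n=1+\lfloor k^6d^2/\delta^2\rfloor$ fresh samples. The network then runs $k^2$ consensus rounds with $W$, followed by $I-1$ rounds of coordinatewise maxima over neighborhoods, and multiplies the result by $I$. All agents obtain \emph{the same} vector, within $2n+k^2+I$ slots. The call is \emph{accurate} if its error is at most $L\delta/k^2$.

\begin{proposition}\label{call}
For large $k$, a call with $n\le2^{(\nu+1)k}$ is accurate with probability at least $1-2pI\exp(-k^2/(8pI^2))$, conditionally on the past.
\end{proposition}
\begin{proof}
By Hoeffding's inequality, with this probability every coordinate of every local average is within $kLd/(2I\sqrt{pn})$ of its mean. The sum of the averages then has error at most $kLd/(2\sqrt n)$. Communication adds at most $I\sqrt{pI}\,\lambda^{k^2}Ld$, which is at most $kLd/(2\sqrt n)$ for large $k$. Finally, $kLd/\sqrt n\le L\delta/k^2$.
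\end{proof}

A stage is \emph{accurate} if all its calls are. In Propositions~\ref{sca}--\ref{refine}, bounds on duration hold unconditionally. The other claims are for accurate stages with $k$ large.

\medskip\noindent\texttt{Step 2 (SCA update):}
Given $x\in\K$ and an estimate $g$ of $\nabla F(x)$, the agents compute
\begin{equation}\label{step}
\hat x=\arg\min_{z\in\K}\Big\{g^T(z-x)+G(z)+\frac k2\|z-x\|^2\Big\}.
\end{equation}
The step is \emph{$\delta$-short} if $k\|\hat x-x\|\le\delta$, and \emph{$\delta$-long} otherwise.

\begin{proposition}\label{sca}
Let $\|g-\nabla F(x)\|\le\delta/4$ and $l=\|\hat x-x\|$. Then $R(\hat x)\le2\max\{\delta,kl\}$ and $kl\le\|g\|+L$. If the step is $\delta$-long, then $U(\hat x)\le U(x)-kl^2/2$.
\end{proposition}
\begin{proof}
For large $k$ the Lipschitz constant $IL$ of $\nabla F$ is at most $k/2$. Since $-g-k(\hat x-x)\in\partial H(\hat x)$, we have $R(\hat x)\le kl/2+\delta/4+kl$. The same inclusion gives $G(\hat x)+g^T(\hat x-x)+kl^2\le G(x)$. This implies the bound on $kl$, and also $U(\hat x)-U(x)\le-kl^2+\delta l/4+kl^2/4$.
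\end{proof}

\noindent\texttt{Step 3 (Trapping):}
Let $B$ be an axis-parallel box of diameter $h\le3\sqrt p$. A \emph{wall} is the intersection of $\K$ with a closed $(p-1)$-dimensional rectangle contained in $B$. Let $S$ be a union of at most $2p$ walls, let $x\in\K\cap B$, and let $P$ be a known finite convex function. The routine $\textsc{Move}(B,x,P,S)$ compares $x$ with the best point of $S$ for the objective $U+P$. It returns $x$ if $S$ is empty.

Put $\eta=\eps h$ and $h_j=2^{-j}h$, and let $J$ be the least $j\ge1$ with $h_j^2\le\eta/k$. For each nonempty wall $\Phi$ build a tree rooted at $x$. Its level $j\in\{1,\dots,J\}$ is a maximal $h_j$-separated subset of $\Phi$, and each point of level $j$ has a parent of level $j-1$ within distance $2h_j$. Write $\ell_a(z)=F(a)+\nabla F(a)^T(z-a)$. For a parent $a$ and a child $b$,
\begin{equation}\label{edge}
\ell_b(z)-\ell_a(z)=[\bar\nabla F(a,b)-\nabla F(a)]^T(b-a)+[\nabla F(b)-\nabla F(a)]^T(z-b).
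\end{equation}
As in multilevel Monte Carlo \cite{Hein}, fine levels need few samples. We estimate $\nabla F(x)$ with precision $\eps$, and the two brackets of each edge into level $j$ with precision $\eta/h_j$. Summing along the path to a leaf $c$ gives an affine estimate $\hat\ell_c$ of $\ell_c-F(x)$. For every leaf of every wall, solve the convex problem
\begin{equation}\label{patch}
\min\big\{\hat\ell_c(z)+(G+P)(z)-(G+P)(x):\ z\in\Phi,\ \|z-c\|\le h_J\big\}.
\end{equation}
Let $v$ be the least optimal value. \textsc{Move} returns a corresponding minimizer if $v<-\eta$, and returns $x$ otherwise.

\begin{proposition}\label{move}
\textsc{Move} takes $\tilde O(\eps^{-\nu})$ slots. With $V=U+P$, its output $x'$ satisfies $V(x')\le V(x)$ and $V(x')\le\inf_SV+2\eps h$.
\end{proposition}
\begin{proof}
We have $J=O(k)$ and $2^J=O(\sqrt{k/\eps})$. Level $j$ has $O(2^{j(p-1)})$ points, and each costs $\tilde O(1+16^{-j}\eps^{-2})$ slots. For $0\le j\le J$, both $2^{j(p-1)}$ and $2^{j(p-5)}\eps^{-2}$ are $\tilde O(\eps^{-\nu})$. This bounds the duration.

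A point $z$ feasible in \eqref{patch} is within $2h_j$ of the level-$j$ ancestor of $c$. So the root and each edge contribute at most $4L\eta/k^2$ to the error of $\hat\ell_c(z)$. Moreover $|\ell_c(z)-F(z)|\le ILh_J^2/2$. The objective in \eqref{patch} is therefore within $O(\eta/k)\le\eta$ of $V(z)-V(x)$. The feasible sets cover $S$, so $v\le\inf_SV-V(x)+\eta$. If $v<-\eta$, both claims follow from $V(x')-V(x)\le v+\eta$. Otherwise $x'=x$, and they follow from $v\ge-\eta$.
\end{proof}

A triple $(B,x,P)$ with $x\in\K\cap B$ is a \emph{trap} if
\[
(U+P)(x)<(U+P)(z)\qquad\text{for all }z\in\K\cap\partial B.
\]
We shrink a triple using the two parallel walls of \cite{HZ}, and absorb the errors in a penalty of Ekeland's type \cite{Eke}. Put $\omega=13\sqrt p\,\eps$. One \emph{cut} does the following.
\begin{enumerate}
\item Divide a longest side of $B$ into thirds. Let $S$ be the union of the two dividing walls, and let $x'=\textsc{Move}(B,x,P,S)$.
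\item Remove from $B$ the outer third that is farther from $x'$. Replace $x$ by $x'$ and $P$ by $P+\omega\|\cdot-x'\|$.
\end{enumerate}
The routine $\textsc{Shrink}(B,x,P)$ cuts until the diameter is at most $\eps$. It then takes one step \eqref{step} from the current $x$, using a call of precision $k^2\eps$. It \emph{succeeds}, with output $\hat x$, if this step is $k^2\eps$-short.

\begin{proposition}\label{shrink}
Let $B$ be a cube of side at most $3$. Then \textsc{Shrink} takes $\tilde O(\eps^{-\nu})$ slots. If it succeeds, then $R(\hat x)\le2k^2\eps$ and $\dist(\hat x,B)\le k\eps$. It succeeds whenever $(B,x,P)$ is a trap and $P$ is $\omega$-Lipschitz.
\end{proposition}
\begin{proof}
Every $p$ cuts reduce the diameter by the factor $2/3$, so there are $O(k)$ cuts. The first two claims follow from Propositions~\ref{move} and~\ref{sca}.

A cut turns a trap into a trap. On the old boundary this holds because $V(x')\le V(x)$, and the added penalty is nonnegative and vanishes at $x'$. The new face is at distance at least one sixth of the longest side from $x'$, hence at least $h/(6\sqrt p)$. There the added penalty exceeds $2\eps h$, and Proposition~\ref{move} applies.

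Consider the final trap. A minimizer $x^\circ$ of $U+P$ over $\K\cap B$ lies in the interior of $B$, and $P$ is $O(k\eps)$-Lipschitz. By \eqref{slope}, $R(x^\circ)=O(k\eps)$. Also $\|x^\circ-x\|\le\eps$ and $\|g-\nabla F(x)\|\le L\eps$. Thus the objective of \eqref{step}, with $H$ in place of $G$, has a subgradient of norm $O(k\eps)$ at $x^\circ$. It is $k$-strongly convex, so $\|\hat x-x^\circ\|=O(\eps)$. Hence $k\|\hat x-x\|=O(k\eps)\le k^2\eps$.
\end{proof}

\noindent\texttt{Step 4 (Testing a cell):}
A \emph{cell} is a closed dyadic cube of side at most $1$ that meets $\K$. For a cell $C$, let $C'$ and $C''$ be the concentric cubes with two and three times its side. Write $m(A)=\inf_{\K\cap A}U$, with $\inf\emptyset=+\infty$. The cell is \emph{good} if $m(C)=m(C'')$. With $\zeta=2^{-\sqrt k}$, the routine $\textsc{Test}(C)$ has two parts.
\begin{enumerate}
\item Take maximal $(\zeta/k)$-separated subsets of $\K\cap C$ and of $\K\cap C''$, and fix $z_0\in\K\cap C$. At each point $z$ of these nets, estimate $U(z)-U(z_0)$ through a call of precision $\zeta$ for $\bar\nabla F(z_0,z)$. Let $a$ be the point of the first net with the least estimate. The cell \emph{fails} if some estimate on the second net is lower by more than $\zeta$.
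\item Otherwise compute $a'=\textsc{Move}(C'',a,0,\K\cap\partial C')$, and run
\[
\textsc{Shrink}(C',a,0)\qquad\text{and}\qquad\textsc{Shrink}(C'',a',\omega\|\cdot-a'\|).
\]
The cell \emph{passes} if one of them succeeds, and that output is called $y$. It fails if neither does.
\end{enumerate}

\begin{proposition}\label{test}
\textsc{Test} takes $\tilde O(\eps^{-\nu})$ slots and evaluates gradients only in $\K\cap C''$.
\begin{enumerate}
\item[(i)] If $C$ passes, then $m(C)\le m(C'')+2\zeta$, $R(y)\le2k^2\eps$ and $\dist(y,C'')\le k\eps$.
\item[(ii)] If $C$ is good, there is $k_C$, depending on $C$ and on the problem, such that $C$ passes whenever $k\ge k_C$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first part takes $\tilde O(2^{(p+2)\sqrt k})=\tilde O(\eps^{-2})$ slots. Since $U$ is Lipschitz on $\K$, the least estimates on the two nets equal $m(C)-U(z_0)$ and $m(C'')-U(z_0)$ up to $O(\zeta/k)$. Likewise $U(a)\le m(C)+O(\zeta/k)$. With Propositions~\ref{move} and~\ref{shrink}, this proves the duration bound and (i). It also shows that a good cell survives the first part.

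For a good cell, $m(\partial C')\ge m(C)$. If the inequality is strict, its margin does not depend on $k$, so $(C',a,0)$ is a trap for all sufficiently large $k$. If equality holds, Proposition~\ref{move} gives $U(a')\le m(C'')+2\eps h$, where $h$ is the diameter of $C''$. Since $a'\in C'$, its distance from $\partial C''$ is at least $h/(6\sqrt p)$. So $(C'',a',\omega\|\cdot-a'\|)$ is a trap. In either case Proposition~\ref{shrink} gives success.
\end{proof}

These two cases explain the exponent. A coarse search of the volume is enough when the boundary is strictly higher, and a fine search of the boundary is enough when it is not.

\medskip\noindent\texttt{Step 5 (Refinement):}
The routine $\textsc{Refine}(y)$ sets $\delta=\eps^{\nu/2}$ and generates $y_0=y,y_1,\dots$ by repeating \eqref{step}. As soon as the total length of the steps exceeds $1/k$, it \emph{gives up} and returns $y$. Otherwise it returns the endpoint of the first $\delta$-short step.

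The gradient estimates $g_n$ use variance reduction along a binary tree, as in \cite{AFKT}. One call of precision $\delta$ gives $g_0$. For $n\ge1$, let $n'$ be $n$ with its lowest nonzero binary digit set to zero. Then $g_n$ is $g_{n'}$ plus the result of a call of precision $\delta$ for $\nabla F(y_n)-\nabla F(y_{n'})$.

\begin{proposition}\label{refine}
\textsc{Refine} takes $\tilde O(\eps^{-\nu})$ slots. Its evaluation points and its output are within $1/k$ of $y$, and $\|g_n-\nabla F(y_n)\|\le\delta/4$ at every step.
\end{proposition}
\begin{proof}
An estimate $g_n$ is needed only after $n$ long steps of total length at most $1/k$. So $n\le1/\delta$, and $n$ has $O(k)$ binary digits. Thus $g_n$ is a sum of $O(k)$ calls, and its error is $O(\delta/k)$. The intervals $(n',n]$ of any given length are disjoint, and $O(k)$ lengths occur. Hence $\sum_n\|y_n-y_{n'}\|^2=O(1/k)$, and the duration is $\tilde O(\delta^{-1}+\delta^{-2})$.
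\end{proof}

\subsection{The T-NEXT algorithm}

Arrange the cells in a tree. The children of a cell are the cells of half its side contained in it, and the unit cells are the children of an extra \emph{root}. Each node has a fixed list in which each of its children occurs infinitely often, and a pointer that starts at the first entry.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1: Trapping In-Network Successive Convex Approximation}

\smallskip
\textbf{Data:} a common initial estimate in $\K$. Set $C=\text{root}$ and $k=1$.

\smallskip
\textbf{(S1) Backtracking:} While $C$ is not the root and fails $\textsc{Test}(C)$, replace $C$ by its parent and advance the parent's pointer by one entry.

\smallskip
\textbf{(S2) Refinement:} If $C$ is not the root, let $y$ be the output of the test it has just passed. Every agent replaces its estimate by $\textsc{Refine}(y)$.

\smallskip
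\textbf{(S3) Commitment:} If the child indicated by the pointer of $C$ has side at least $1/k$, replace $C$ by that child.

\smallskip
\textbf{(S4)} Set $k\leftarrow k+1$ and return to (S1).
}}
\medskip

\begin{theorem}\label{main}
Assume A1--A7, and let $x_i^t$ be the estimate of agent $i$ after $t$ slots of Algorithm~1. There is a constant $c$, depending only on $p$, such that almost surely:

\noindent(a) \emph{\texttt{[convergence]}:} the sequences $\{x_i^t\}_t$ converge to a stationary solution $x^\star$ of \eqref{P}, and so do the points at which the agents evaluate gradients;

\noindent(b) \emph{\texttt{[consensus]}:} $x_1^t=\dots=x_I^t\triangleq x^t$ for every $t$;

\noindent(c) \emph{\texttt{[rate]}:} $R(x^t)\le t^{-1/\nu}(\log t)^c$ for all sufficiently large $t$, where $\nu=\max\{2,(p-1)/2\}$;

\noindent(d) \emph{\texttt{[adaptivity]}:} if, for some $\theta\in(0,1)$ and $c_0>0$,
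\begin{equation}\label{loj}
|U(x)-U(x^\star)|^\theta\le c_0R(x)\qquad\text{for all $x\in\K$ near $x^\star$},
\end{equation}
then $x^\star$ is a local minimizer, and $R(x^t)\le t^{-1/2}(\log t)^c$ for all sufficiently large $t$.
\end{theorem}

\begin{proof}
Part (b) holds because every call returns the same vector to all agents.

Cells tested in stage $k$ have side at least $1/k$, so the stage contains at most $1+\log_2k$ tests. It therefore lasts $\tilde O(2^{\nu k})$ slots. This also bounds its number of calls and their batch sizes. By Proposition~\ref{call} and the Borel--Cantelli lemma, almost surely all but finitely many stages are accurate. Fix such an outcome. From now on, constants and thresholds may depend on it and on the problem.

\smallskip\emph{Proof of (a).}
The root has a good child, namely a unit cell containing a global minimizer, which exists by A5. Every good cell $C$ also has a good child. Indeed, take a child $D$ containing a minimizer of $U$ over $\K\cap C$. Since $D''\subseteq C''$, it is good.

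We claim that every node is visited only finitely often. Otherwise, let $C$ be a node of least depth that is visited infinitely often. If $C$ is a cell, it fails only finitely often, since each failure leads to its parent. It then passes in infinitely many stages, so it is good by Proposition~\ref{test}(i). Whether $C$ is a cell or the root, it thus has a good child $D$.

In all late stages, a visit to $C$ ends with a move to the child under its pointer. The algorithm returns to $C$ only when that child fails, and the pointer then advances by one entry. Hence the algorithm enters $D$ at arbitrarily late stages. By Proposition~\ref{test}(ii), $D$ never fails in late stages. So $C$ is not visited again, a contradiction.

The current node moves along edges of the tree. By the claim, there are nested cells $C_0\supset C_1\supset\cdots$, with $C_j$ of side $2^{-j}$, such that for each $j$ the current node is eventually always a descendant of $C_j$. Their intersection is a point $x^\star$, which lies in $\K$ because $\K$ is closed. Fix $j$. By Propositions~\ref{test} and~\ref{refine}, all evaluation points and new estimates of a late stage $k$ lie within $k\eps+1/k$ of $C_j''$. They therefore converge to $x^\star$.

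By Propositions~\ref{sca}, \ref{test} and~\ref{refine}, the estimate produced by a late stage $k$ has residual at most $2k^22^{-k}$. Lower semicontinuity gives $R(x^\star)=0$.

\smallskip\emph{Proof of (c).}
Let $t$ be large and let $k$ be the last stage completed by time $t$. Then
\begin{equation}\label{time}
2^{\nu k}\le t\le\tilde O(2^{\nu k}),
\end{equation}
where the lower bound comes from the first call of \textsc{Refine}. Combine this with $R(x^t)\le2k^22^{-k}$.

\smallskip\emph{Proof of (d).}
Put $U^\star=U(x^\star)$. The cell $C_j$ passed its test at its last visit, in a stage $k\ge2^j$. Hence, for large $j$,
\begin{equation}\label{flat}
m(C_j)-m(C_j'')\le2\cdot2^{-2^{j/2}}.
\end{equation}
Suppose that $x^\star$ is not a local minimizer. Then there is $a\in\K\cap C_j'$ with $U(a)<U^\star$ and $U(a)\le m(C_j)$. Indeed, take a minimizer over $\K\cap C_j$ if $m(C_j)<U^\star$, and otherwise a point close to $x^\star$ with a lower value. Let $\kappa=(1-\theta)/(2c_0)$, and let $z$ maximize
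\[
(U^\star-U(z))_+^{1-\theta}-\kappa\|z-a\|\qquad\text{over }z\in\K,\ \|z-a\|\le2^{-j-1}.
\]
The maximum is positive, so $U(z)<U^\star$. If the distance constraint were inactive, \eqref{slope} would give $R(z)\le(U^\star-U(z))^\theta/(2c_0)$. This contradicts \eqref{loj} for large $j$. The constraint is thus active, and comparison with $a$ gives
\[
(U^\star-U(z))^{1-\theta}\ge(U^\star-U(a))^{1-\theta}+\kappa2^{-j-1}.
\]
So $U(z)\le m(C_j)-(\kappa2^{-j-1})^{1/(1-\theta)}$. Since $z\in C_j''$, this contradicts \eqref{flat} for large $j$. Hence $x^\star$ is a local minimizer.

We now show that \textsc{Refine} does not give up in late stages, by the finite-length argument of \cite{AB}. Its steps have length $O(1/k)$ by Proposition~\ref{sca}. So all its points, including the last, lie where \eqref{loj} holds and $U\ge U^\star$. Put $e_n=U(y_n)-U^\star\ge0$ and $l_n=\|y_{n+1}-y_n\|$. If step $n\ge1$ is long, then so is step $n-1$, and Proposition~\ref{sca} gives
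\[
e_n-e_{n+1}\ge kl_n^2/2,\qquad 0<e_n^\theta\le2c_0kl_{n-1}.
\]
By concavity,
\[
e_n^{1-\theta}-e_{n+1}^{1-\theta}\ge\frac{1-\theta}{4c_0}\,\frac{l_n^2}{l_{n-1}}\ge\frac{1-\theta}{4c_0}\,(2l_n-l_{n-1}).
\]
If step $0$ is long, then $l_0\le\sqrt{2e_0/k}$. Summing, the long steps have total length $O(e_0^{1/2}+e_0^{1-\theta})$, and a short step adds at most $\delta/k$. Since $e_0\le(2c_0k^22^{-k})^{1/\theta}$, the total is below $1/k$ for large $k$. Thus \textsc{Refine} ends with a short step, and its output has residual at most $2\cdot2^{-\nu k/2}$. Now apply \eqref{time}.
\end{proof}

\section{Application to Training Neural Networks over a Graph}

Consider the regression task of \cite{DS}. Agent $i$ holds a finite dataset, $\xi$ selects mini-batches, $f_i$ is the squared error of a network with $\tanh$ units, and $G$ is a multiple of $\|x\|^2$ or of $\|x\|_1$. Restrict the weights to a box $\K$, so that A1--A6 hold. Then $F+H$ is subanalytic, has closed domain, and is continuous on its domain. Every such function satisfies \eqref{loj} at each stationary point \cite[Theorem~3.1]{BDL}.

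By Theorem~\ref{main}(d), the agents converge almost surely to a \emph{local minimizer}, even if the problem has degenerate saddles or non-isolated minima. The residual decays as $t^{-1/2}$, and by \eqref{loj} the objective gap to the limit decays as $t^{-1/(2\theta)}$, up to logarithms. This is the exponent of \cite{FEHK}, here obtained from a local inequality with unknown $\theta$, with constraints, and over a network.

For streaming data, \eqref{loj} can fail even if each sample loss is piecewise quadratic. By Taylor's formula, any $\varphi\in C^3[0,1]$ equals a quadratic plus $\frac12\mathbb E[\varphi'''(\xi)(x-\xi)_+^2]$, with $\xi$ uniform on $[0,1]$. An example that violates \eqref{loj} at $0$ is $\varphi(x)=e^{-1/x^2}\sin(1/x)$. Parts (a)--(c) of Theorem~\ref{main} still apply.

\section{Optimality Results}

By a \emph{method} we mean any randomized rule that, in each slot, obtains the values and gradients of sample losses at up to $I$ points of its choice, and outputs an estimate $x^t\in\K$. It may reuse samples, and it has no limits on communication, memory or computation.

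\begin{theorem}\label{lower}
(a) \emph{\texttt{[cost of convergence]}:} Let $p\ge3$, $\K=\R^p$ and $G=0$. There is a random function $F$ such that the noiseless problem $f_i=F/I$ satisfies A1--A6 with a nonrandom $L$, and such that for every method, almost surely, at least one of the following holds:
\begin{itemize}
\item the first coordinate $u^t$ of $x^t$ has $\liminf u^t\le-1$ and $\limsup u^t\ge1$;
\item $\limsup_{t\to\infty}\,t^\beta\min_{1\le s\le t}R(x^s)=\infty$ for every $\beta>2/(p-1)$.
\end{itemize}
(b) \emph{\texttt{[cost of noise]}:} For every $p\ge1$ there is a random strongly convex quadratic problem satisfying A1--A6 such that for every method, almost surely, $\limsup_{t\to\infty}t^\beta R(x^t)=\infty$ for every $\beta>1/2$.
\end{theorem}

By Fubini's theorem, each method has a fixed problem on which the stated conclusion holds almost surely. So the exponents in Theorem~\ref{main}(c) and (d) are optimal for convergent methods, even if constants may depend on the problem and on the run. Moreover, a method whose best residual is almost surely $O(t^{-\beta})$ on all problems, for a fixed $\beta>0$, must fail to converge on some problem in each dimension $p\ge3$ with $p>1+2/\beta$.

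For (a) we build nested valleys whose floors slope in alternate directions. A faster method cannot find the next valley in time. To obtain a small gradient it has to go to the low end of the current one.

\begin{proof}[Proof of (a)]
Write $x=(u,y)\in\R\times\R^d$, with $d=p-1\ge2$.

\smallskip\emph{Hidden balls.}
We construct nonrandom numbers $\rho_k,c_k>0$, random closed balls $B_k\subset\R^d$ with center $q_k$ and radius $\rho_k$, and random smooth diffeomorphisms $\Theta_k$ of $\R^d$. Each level has finitely many outcomes. Writing $aB_k$ for the concentric dilation, we require
\begin{equation}\label{theta}
\Theta_k(y)=\frac{c_k}{\rho_k}(y-q_k)\ \text{ on }2B_k,\qquad 3B_{k+1}\subset\operatorname{int}B_k,\qquad\Theta_{k+1}=\Theta_k\ \text{ off }B_k.
\end{equation}
Start with $q_0=0$, $\rho_0=c_0=1$ and $\Theta_0$ the identity. Given level $k$, choose $\rho_{k+1}\le(\rho_k/100)^{k+1}$, subject also to \eqref{small} below. Set
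\[
s_k=\rho_{k+1}^2,\qquad M_k=\big\lfloor(\rho_k/(16\rho_{k+1}))^d\big\rfloor,\qquad N_k=\lfloor2^{-k}M_k\rfloor.
\]
Then $N_k\ge1$ and $N_k=s_k^{-d/2+o(1)}$. Abbreviate $M=M_k$ and $N=N_k$.

We use the following elementary maps. If $z,z'$ lie in an open convex set $O$, there is a diffeomorphism that is the identity off a compact subset of $O$, and is the translation by $z-z'$ near $z'$. It is the time-one flow of the constant field $z-z'$, multiplied by a cutoff equal to one near the segment $[z,z']$. Call it a \emph{slide in $O$ from $z'$ to $z$}.

Put $D_0=B_k$. For $n=1,\dots,N$, draw $D_n$ uniformly among $M$ disjoint closed balls in $\operatorname{int}D_{n-1}$. Let $z_n$ be the center of $D_n$, and let $S_n$ be a slide in $\operatorname{int}D_{n-1}$ from $z_n$ to $z_{n-1}$. Define
\[
\tilde\Theta=\Theta_k\circ S_1\circ\dots\circ S_N.
\]
Off $D_n$, this map does not depend on $D_{n+1},\dots,D_N$. Near $z_N$ it equals $c_k(y-z_N)/\rho_k$.

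Next take $M$ candidate points in $\frac12B_k$, more than $6\rho_{k+1}$ apart and on distinct rays from $z_N$. They exist by a volume bound and a small perturbation, since $d\ge2$. Surround the segments from $z_N$ to the candidates by closed convex tubes in $\operatorname{int}B_k$, thin enough to be disjoint outside $D_N$. Draw $q_{k+1}$ uniformly among the candidates, and let $E$ be the union of its tube and $3B_{k+1}$. A point outside $D_N$ belongs to at most two of the $M$ possible sets $E$.

Let $S$ be a slide in the interior of the chosen tube from $q_{k+1}$ to $z_N$. Let $S'$ be a radial diffeomorphism about $q_{k+1}$ that is the identity off $3B_{k+1}$ and a homothety of ratio $\sigma<1$ on $2B_{k+1}$. Set $\Theta_{k+1}=\tilde\Theta\circ S\circ S'$. As there are finitely many outcomes, one small $\sigma$ makes \eqref{theta} hold for all of them, with $c_{k+1}=\sigma c_k\rho_{k+1}/\rho_k$. Note that $\Theta_{k+1}=\tilde\Theta$ off $E$.

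\smallskip\emph{The objective.}
Let $r_k(y)=\|\Theta_k(y)\|/c_k$. Then $B_k=\{r_k\le1\}$ and $2B_k=\{r_k\le2\}$, and $r_k=\|y-q_k\|/\rho_k$ on $2B_k$. Define
\[
\psi(r)=\sqrt{1+(r-1)_+^2}-1,\qquad \phi_k(u)=s_k\big(2+(-1)^k\tanh u\big).
\]
Let $\chi(r)$ equal $0$ for $r\le1$, $\sin^2(\pi(r-1)/2)$ for $1\le r\le2$, and $1$ for $r\ge2$.

Once level $k\ge1$ is built, choose $\gamma_k>0$ so that, for all outcomes, the gradient of $\gamma_k\psi(r_k)$ is bounded by $2^{-k}$ and is $2^{-k}$-Lipschitz. Only then choose $\rho_{k+1}$, so small that for all outcomes
\begin{equation}\label{small}
s_k\le\|\nabla[\gamma_k\psi(r_k)](y)\|\qquad\text{whenever }r_k(y)\ge3/2.
\end{equation}
Both choices are possible because $\Theta_k$ is a diffeomorphism equal to the identity off $B_0$. Set
\begin{equation}\label{F}
F(u,y)=\psi(|u|)+\sum_{j\ge1}\Big[\chi(r_j(y))\big(\phi_{j-1}(u)-\phi_j(u)\big)+\gamma_j\psi(r_j(y))\Big].
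\end{equation}
We have $s_{j-1}/2\le\phi_{j-1}-\phi_j\le3s_{j-1}=3\rho_j^2$. So all terms are nonnegative, and $F\ge\psi(|u|)+\gamma_1\psi(r_1)$ is coercive. The $j$th term containing $\chi$ has gradient $O(\rho_j)$. Its second derivatives are $O(\rho_j)$ almost everywhere, except for the $yy$ block. That block is $O(1)$ and vanishes outside the shell $2B_j\setminus\operatorname{int}B_j$. These shells are disjoint, so the partial sums have uniformly Lipschitz gradients. The gradients converge uniformly, and all summands vanish when $y\in\bigcap_jB_j$. Hence $F$ has a bounded Lipschitz gradient, with nonrandom constants.

For $y\notin B_{k+1}$, every $r_j(y)$ in \eqref{F} may be replaced by $\|\Theta_{k+1}(y)\|/c_j$. For $j\ge k+1$ this is immediate from \eqref{theta}. For $j\le k$ the two quantities agree off $B_j$. On $B_j$ both are at most $1$, by bijectivity, and there $\chi$ and $\psi$ vanish. Thus
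\begin{equation}\label{Psi}
F(u,y)=\Psi\big(u,\|\Theta_{k+1}(y)\|\big)\qquad\text{for }y\notin B_{k+1},
\end{equation}
where $\Psi(u,v)$ is the \emph{nonrandom} function obtained by putting $v/c_j$ in place of $r_j$ in \eqref{F}. Since \eqref{Psi} holds for every $k$ and $c_k\to0$, $\Psi$ is $C^1$ for $v>0$. Each of its terms is nondecreasing in $v$. So off $B_{k+1}$ the $y$-gradients of all terms of \eqref{F} point in the same direction, and $\|\nabla F\|$ is at least the norm of any one of them.

\smallskip\emph{Where the gradient is small.}
For $k\ge1$ we claim that
\begin{equation}\label{grad}
y\notin2B_{k+1}\ \text{ and }\ (-1)^ku\ge-1\quad\Longrightarrow\quad\|\nabla F(u,y)\|\ge s_k/60.
\end{equation}
If $r_k\ge3/2$, use \eqref{small}. Otherwise put $b=\chi(r_k)\le1/2$, and note that $\chi'(r_k)\ge\pi b$. If $bs_{k-1}>s_k/4$, the $k$th term containing $\chi$ has a $y$-gradient of norm at least $\pi bs_{k-1}/(2\rho_k)\ge s_k/4$. In the remaining case, use that $\chi(r_j)=0$ for $j<k$ and $\chi(r_j)=1$ for $j>k$. The sum telescopes, and
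\[
(-1)^k\partial_uF=\psi'(|u|)+\frac{(1-b)s_k-bs_{k-1}}{\cosh^2u}\ge\psi'(|u|)+\frac{s_k}{4\cosh^2u}.
\]
The last term is at least $s_k/60$ for $|u|\le2$, and $\psi'(|u|)\ge1/\sqrt2$ otherwise. This proves \eqref{grad}. Also, $\nabla F(u,y)\ne0$ whenever $y\notin\bigcap_jB_j$, by \eqref{small}.

\smallskip\emph{The next ball is not found in time.}
List the queries and estimates of the method as one sequence of points, at most $I+1$ per slot. Condition on its random seed and on the construction up to level $k$. Run it on $\tilde F(u,y)=\Psi(u,\|\tilde\Theta(y)\|)$, and stop if for some $n\le N$ the $n$th point has its $y$-part in $D_n$.

If the run has not stopped earlier, its $n$th point is determined by $D_1,\dots,D_{n-1}$. So it stops at $n$ with probability at most $1/M$. If it does not stop, its first $N$ points avoid $D_N$. They do not depend on which candidate is drawn as $q_{k+1}$, so one of them falls in $E$ with probability at most $2N/M$. By \eqref{Psi}, $F=\tilde F$ on the open set $\{y\notin E\}$. Therefore, with probability at least $1-3\cdot2^{-k}$, the run on $F$ has the same first $N$ points, and they avoid $E\supset2B_{k+1}$.

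By the Borel--Cantelli lemma, almost surely for all large $k$, the estimates up to time $t_k=\lfloor N_k/(I+1)\rfloor$ have $y\notin2B_{k+1}$. In particular, no estimate is exactly stationary.

Suppose that the first alternative fails. Then there are a time $t_0$ and a parity of $k$ such that $(-1)^ku^t\ge-1$ for all $t\ge t_0$. The finitely many earlier estimates have positive residuals. So for all large $k$ of that parity, \eqref{grad} gives
\[
\min_{1\le t\le t_k}R(x^t)\ge s_k/60=t_k^{-2/(p-1)+o(1)},
\]
which is the second alternative.
\end{proof}

\begin{proof}[Proof of (b)]
This is the usual bound for estimating a mean. Let $\K=[0,1]^p$, $G=0$ and $f_i=\|x-\xi e_1\|^2/(2I)$, where $e_1$ is the first basis vector. Let $\xi$ be Bernoulli with a parameter $\mu$ drawn uniformly from $[1/4,3/4]$. Strong convexity gives $R(x)\ge\|x-\mu e_1\|$. By time $t$ the method has seen at most $n=It$ samples. Summing over their possible values,
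\[
\mathbb P\big(R(x^t)\le\delta\big)\le4\delta\sum_{j=0}^n\max_{1/4\le\mu\le3/4}\binom nj\mu^j(1-\mu)^{n-j}=O(\delta\sqrt n).
\]
For $\delta=t^{-1/2}/\log t$ this tends to zero. Hence, almost surely, $R(x^t)>t^{-1/2}/\log t$ for infinitely many $t$.
\end{proof}

\section{Conclusions}

Under the assumptions of \cite{DS}, a network can converge almost surely to a single stationary solution, with no \L{}ojasiewicz condition. The best residual exponent compatible with this guarantee is $\min\{1/2,\,2/(p-1)\}$, and T-NEXT attains it. When a \L{}ojasiewicz inequality holds at the limit, T-NEXT reaches a local minimizer with the optimal exponent $1/2$. We have not determined the sharp logarithmic factors or the best dependence on the network, and we claim no rate for the distance $\|x^t-x^\star\|$.

\end{document}
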